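# On the Dimension at Which Nearest Neighbor Graphs Become Fitness Networks: Hubness, Kurtosis, and Latent Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

The known laws of hubness describe a high-dimensional point by one number, its distance from the mean, which acts like the fitness of a node in a complex network. These laws concern in-degrees only. We ask in which dimension the whole $k$-nearest neighbor graph becomes a fitness network, so that no test can tell that it came from points in space. Consider $n$ points with i.i.d. symmetric, light-tailed coordinates having a bounded density and kurtosis $\kappa\ge3$, and fix $k\ge2$. We prove that the transition occurs at
$$d=n^{(\kappa-1)/(\kappa+1)+o(1)},$$
which is $n^{1/2+o(1)}$ for normal data. Above this dimension, replacing all cosines by independent normal variables changes the law of the graph by $o(1)$ in total variation. At every smaller power of $n$, a polynomial-time test distinguishes the two models from the unweighted graph alone. Up to a factor $n^{o(1)}$, the critical dimension equals the variance of the number of $k$-occurrences predicted by their limiting law. By contrast, geometric graphs of bounded average degree on the sphere, which have no hubs, lose their geometry in polylogarithmic dimension.

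**Keywords:** high-dimensional data, nearest neighbor graphs, hubness, kurtosis, fitness networks, testing for latent geometry

## 1. Introduction

Many learning methods see a data set only through its $k$-nearest neighbor graph, in which each point sends an arc to the $k$ points closest to it. In high dimension the in-degrees $\mathrm N_k$ of this graph, called *$k$-occurrences*, become very uneven. A few points near the mean, the *hubs*, receive most of the arcs.

Angiulli (2018) expressed the limiting number of $k$-occurrences of a point through the standard score of its squared norm and the kurtosis of the coordinates. He proposed reading this score as the *fitness* of a node, and fitted the resulting law to the in-degrees of web, social, and citation networks.

A fitness model asserts more than a degree distribution. It asserts that, once one number per node is known, everything else is independent noise. A nearest neighbor graph has further structure, because two points with similar directions tend to be chosen together. This work determines how large the dimension must be for that structure to vanish.

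We compare the nearest neighbor graph with the graph obtained by keeping the norms of the points and replacing their pairwise cosines by independent normal variables. For kurtosis $\kappa\ge3$ and fixed $k\ge2$, the two become indistinguishable at $d=n^{(\kappa-1)/(\kappa+1)+o(1)}$. This is far below $n$, so the Gram matrix of the data is still highly singular when the graph ceases to show it.

The exponent has a simple heuristic explanation. Suppose that point $a$ is chosen by a fraction $w_a$ of the data. Then about $nw_aw_b$ points choose both $a$ and $b$, and the cosine between $a$ and $b$ changes this count by a relative amount of order $d^{-1/2}$. Its variance therefore exceeds the Poisson variance by a relative amount $nw_aw_b/d$. The squares of these excesses sum to about $(V/d)^2$, where $V=n\sum_aw_a^2$ is the mean square in-degree. We prove that this signal can be extracted without knowing the norms, and that no other statistic has a better exponent.

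Section 2 reviews earlier results and Section 3 defines the two models. Section 4 proves the threshold, Section 5 relates it to hubness, and Section 6 states what remains open. Three technical proofs are given in the Appendix.

## 2. Related Work

Newman et al. (1983) showed that, for i.i.d. coordinates, $\mathrm N_1$ tends to zero in distribution while its variance diverges, as first $d$ and then $n$ tend to infinity. Radovanović et al. (2010) connected hubs with closeness to the mean. The following formula makes the connection quantitative.

**Theorem 1 (Angiulli, 2018, cf. Theorem 30 and Equation 4)** *As $d\to\infty$, the fraction of an i.i.d. population having a given point among its nearest fraction $\varrho$ of neighbors tends to*
$$\mathrm N^\infty_\varrho(z)=\Phi\Big(\tfrac12\Phi^{-1}(\varrho)\sqrt{\kappa+3}-\tfrac12z\sqrt{\kappa-1}\Big),$$
*where $z$ is the standard score of the squared norm of the point.*

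Lemma 29 of that paper approximates a single squared distance, given the two norms, by a normal variable. Our fitness network applies this approximation independently to every pair. For fitness in network science, see Bianconi and Barabási (2001) and Caldarelli et al. (2002).

The loss of geometry in high dimension has been studied for other graphs, starting with Devroye et al. (2011). Let $G(n,p,d)$ join uniform points on the sphere when their inner product exceeds the threshold giving edge probability $p$.

**Theorem 2 (Bubeck et al., 2016)** *For fixed $p\in(0,1)$, the total variation distance between $G(n,p,d)$ and the Erdős–Rényi graph $G(n,p)$ tends to $1$ if $d\ll n^3$, and to $0$ if $d\gg n^3$.*

**Theorem 3 (Liu et al., 2022)** *For $p=c/n$ with $c\ge1$ fixed, this distance tends to $0$ if $d\gg\log^{36}n$.*

Du et al. (2026a,b) obtained the threshold $(np\log(1/p))^3$ for polynomial average degrees; see also Hunter et al. (2026). Bubeck and Ganguly (2018) treated the off-diagonal Gram matrix of i.i.d. log-concave coordinates, for which the threshold is about $n^3$. Friedrich et al. (2023) showed that geometric inhomogeneous random graphs on the torus converge to Chung–Lu graphs as $d\to\infty$, with weights assigned independently of the positions.

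These results do not apply here. Our arcs are defined by ranks, the hubs are created by the data themselves, and the coordinates need not be normal. To our knowledge, the question has not been posed for nearest neighbor graphs.

We borrow several ideas from this literature. Exposing one vertex at a time follows Bubeck and Ganguly (2018), Brennan et al. (2020), and Liu et al. (2022). Expanding the likelihood of a row in two copies of the latent inner products is close to Mao et al. (2026) and Du et al. (2026a), although we do not analyze the posterior given the whole graph. Our test is a relative of the signed four-cycle count used by Brennan et al. (2021) for partially observed Wishart matrices.

## 3. Notation

Let $f$ be a fixed bounded, symmetric density with variance $1$, such that $\int e^{c|x|}f(x)\,dx<\infty$ for some $c>0$. Its kurtosis is $\kappa=\int x^4f(x)\,dx>1$. Put
$$\alpha=\sqrt{\kappa-1},\qquad \sigma=\sqrt{\kappa+3},\qquad \beta=\frac{\kappa-1}{\kappa+1}.$$
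The points $X_1,\dots,X_n\in\mathbb R^d$ have i.i.d. coordinates with density $f$. Throughout, $k$ is fixed, $n\to\infty$, and $d=n^{\gamma+o(1)}$ for a fixed $\gamma>0$. Define
$$Z_i=\frac{\|X_i\|^2-d}{\alpha\sqrt d},\qquad r_i=\frac{\|X_i\|}{\sqrt d},\qquad U_i=\frac{X_i}{\|X_i\|},\qquad \xi_{ij}=\langle U_i,U_j\rangle .$$

**Definition 4** *Given a symmetric array $(g_{ij})$, let each $i$ send arcs to the $k$ indices $j\ne i$ with the smallest scores*
$$s_{ij}=\alpha Z_j-2r_ir_jg_{ij}.$$
*Under the law $P$, let $g_{ij}=\sqrt d\,\xi_{ij}$. Under the law $Q$, let the $g_{ij}$, $i<j$, be independent standard normal variables, independent of the norms. The graph obtained under $Q$ is the* fitness network. *The total variation distance between the two laws of the labeled directed graph is denoted by $\mathrm{TV}_n$.*

Under $P$ we have $\|X_i-X_j\|^2=\|X_i\|^2+d+\sqrt d\,s_{ij}$, so the graph is exactly the Euclidean $k$-nearest neighbor graph.

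The letter $G$ denotes a standard normal variable, with density $\phi$ and distribution function $\Phi$. We write $\ell=\ln n$ and $t=\sqrt{2\ell}$. The letter $L$ stands for a fixed power of $\ell$, and $c,C$ for positive constants; all three may change between occurrences. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$. *With high probability* means with probability tending to $1$.

We write $x\lesssim y$ for $x\le n^{o(1)}y$. For random quantities this is meant with high probability, so by Markov's inequality it follows from the same bound on $\mathbf E|x|$. Statements about conditional laws hold almost surely.

## 4. Results

The main result is the following.

**Theorem 5** *Let $\kappa\ge3$ and $k\ge2$. Then $\mathrm{TV}_n\to1$ if $\gamma<\beta$, and $\mathrm{TV}_n\to0$ if $\gamma>\beta$.*

Section 4.1 describes the joint law of all small distances from one point. Section 4.2 uses it to prove indistinguishability. Section 4.3 constructs the test and completes the proof of Theorem 5.

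### 4.1 On the Distribution of the Small Distances from One Point

Define $u$ by $n\Phi(u/\sigma)=\ell^2$, so that $u=-\sigma t+O(\ln\ell/t)$. Call $j$ a *candidate* for $i$ if $s_{ij}\le u$. Put
$$\tau_j=\frac{\alpha Z_j-u}{2}-\frac1\ell,\qquad w_j=\Phi(-\tau_j),\qquad K=\sum_jw_j,\qquad V=n\sum_jw_j^2 .$$

**Proposition 6** *Fix $\mu\in(0,1)$, and let $M=n^\mu$ and $w=n^{-(\sigma-\alpha\sqrt{1-\mu})^2/4}$. With high probability:*

*(i) $|Z_j|\le t$ for all $j$, and hence $ct\le\tau_j\le Ct$, $\;n^{-C}\le w_j\le n^{-c}$, and $r_j=1+O(t/\sqrt d)$;*

*(ii) $K=(1+o(1))\ell^2$ and $V\le Ln^\beta$;*

*(iii) at least $M/L$ indices satisfy $w/L\le w_j\le Lw$, and at most $Mn^{o(1)}$ satisfy $w_j\ge we^{-2\sqrt\ell}$.*

**Proof of Proposition 6.** Given in Appendix A. ■

We now make two reductions. First, condition every coordinate on lying in $[-\ell^2,\ell^2]$, keeping all the definitions above. This changes the law of the sample negligibly. Since $\|X_i\|^2\le d\ell^4$, with high probability the density of the squared norm is at least $1/(n^2d)$ at every observed value.

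Second, *fix norms with this property and with those of Proposition 6*. From now on $P$ and $Q$ are conditional on the norms, and all estimates are uniform in them.

Under $P$ the directions $U_i$ are still independent. Their laws are invariant under permutations and sign changes of the coordinates, and $\|U_i\|_\infty\le2\ell^2/\sqrt d$. Hence
$$\mathbf E\,U_iU_i^{\mathsf T}=I/d,\qquad \mathbf E\,e^{\langle v,U_i\rangle}\le e^{2\ell^4\|v\|^2/d}.\tag{1}$$
Call a family of directions *good* if $|\xi_{ab}|\le\ell^3/\sqrt d$ for all its pairs. By (1), the whole family is good except with negligible probability.

By Proposition 6(i),
$$g_{ij}\le\tau_j\ \Longrightarrow\ s_{ij}\ge u+1/\ell,\qquad\text{and}\qquad Q(s_{ij}\le u)=(1+o(1))w_j.\tag{2}$$
By Chernoff's bound, under $Q$ every point has at least $k$ candidates, except with negligible probability.

**Proposition 7** *Let $i\notin A$, and condition on a good family $(U_a)_{a\in A}$. Let $S\subseteq A$ with $|S|\le2\ell^3$, and let $x\in[-\ell^3,\ell^3]^S$. Denote by $p_S(x)$ and $q_S(x)$ the densities of $(g_{ia})_{a\in S}$, under $P$ and $Q$, restricted to the event that $g_{ic}\le\tau_c$ for all $c\in A\setminus S$. For these $c$, put $x_c=\mathbf E[G\mid G\le\tau_c]$. Then*
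$$p_S(x)=q_S(x)\Big(1+\sum_{a<b\text{ in }A}\xi_{ab}x_ax_b+O(L/d)\Big).\tag{3}$$
*Moreover,*
$$P(g_{ia}>\tau_a\text{ for all }a\in S)\le2\prod_{a\in S}w_a.\tag{4}$$

**Proof of Proposition 7.** Given in Appendix A. ■

Since $|x_c|\le Lw_c$ outside $S$, we have $\sum_a|x_a|\le L$. Thus the bracket in (3) is $1+O(L/\sqrt d)$.

Call the row $(g_{ia})_{a\in A}$ *regular* if at most $\ell^3$ entries exceed their thresholds $\tau_a$ and none exceeds $\ell^3$. By (4), the probability of at least $h=\lceil\ell^3\rceil$ exceedances is at most $2K^h/h!$. Together with (1), this shows that an irregular row has negligible probability under $P$. The same holds under $Q$. It now follows from (3) that, also under $P$, every point has at least $k$ candidates except with negligible probability.

### 4.2 On the Loss of Geometry above the Critical Dimension

**Theorem 8** *Let $\kappa>1$, $k\ge1$, and $\gamma>\max\{\beta,1/2\}$. Then $\mathrm{TV}_n\to0$, even if the norms are observed together with the graph.*

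**Proof of Theorem 8.** We reveal more than the graph and expose the points in order of decreasing fitness. Relabel them so that $w_1\ge\dots\ge w_n$, and let $\Delta=(nd)^{-4}$.

For each $a$, partition the line into $(-\infty,\tau_a]$, $(\ell^3,\infty)$, and intervals of length between $\Delta/2$ and $\Delta$. For $a<i$, let $y_{ia}$ be the cell of this partition containing $g_{ia}$. Write $y_i=(y_{ia})_{a<i}$ and $y=(y_i)_{i\le n}$.

With high probability under $Q$, all entries are at most $\ell^3$, each point has $k$ candidates, and no two scores of the same point are within $6\Delta$ of each other. The last condition fails with probability $O(n^3\Delta)$. When all three hold, every array compatible with $y$ gives the same graph, by (2) and $\tau_{\min(i,j)}\le\tau_j$. It therefore suffices to prove that the two laws of $y$ are at distance $o(1)$.

Put $x_{ia}=\mathbf E_Q[g_{ia}\mid y_{ia}]$ and $v_a=\mathbf E_Qx_{ia}^2$. Under $Q$ the $x_{ia}$ are independent and centered, with
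$$|x_{ia}|\le L,\qquad \mathbf E_Q|x_{ia}|\le Lw_a,\qquad w_a\le v_a\le Lw_a.$$
Regularity of a row is determined by $y_i$. A regular row has $Q(y_i)\ge e^{-L}$ and $\sum_a|x_{ia}|\le L$. If $U_{<i}=(U_1,\dots,U_{i-1})$ is good and $y_i$ is regular, integrating (3) gives
$$\Lambda_i:=\frac{P(y_i\mid U_{<i})}{Q(y_i)}=1+\sum_{a<b<i}\xi_{ab}x_{ia}x_{ib}+O(L/d).\tag{5}$$

The errors in (5) cannot simply be summed, since $n/d$ may be large. We isolate the part of them that matters. For $a<b<i$ and a good pair $U_a,U_b$, let
$$\varepsilon^i_{ab}=\frac{\mathbf E_P[x_{ia}x_{ib}\mid U_a,U_b]}{v_av_b}-\xi_{ab},$$
and let $\varepsilon^i_{ab}=0$ for other pairs. It depends on $U_a,U_b$ only. Applying (3) with $A=\{a,b\}$ gives $|\varepsilon^i_{ab}|\le L/d$.

Let primes refer to a second family of directions, and define
$$F^i_{ab}=v_av_b\big(\xi_{ab}\xi'_{ab}+\xi_{ab}\varepsilon'^{\,i}_{ab}+\varepsilon^i_{ab}\xi'_{ab}\big),$$
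$$F_i=\sum_{a,b:\,a<b<i}F^i_{ab},\qquad \tilde F_b=\sum_{a,i:\,a<b<i}F^i_{ab}.$$
Then $\sum_iF_i=\sum_b\tilde F_b$. The next lemma shows that $F_i$ is the contribution of row $i$ to the second moment. The lemma after it bounds these contributions in advance, when the later of the two directions involved is drawn.

**Lemma 9** *If $U_{<i}$ and $U'_{<i}$ are good, then $\mathbf E_Q[\Lambda_i\Lambda_i';\,y_i\text{ regular}]\le\exp(F_i+L/d^2)$.*

**Proof of Lemma 9.** Let $\Lambda^\circ$ equal $\Lambda_i$ on regular rows and $1$ otherwise. Write
$$\Lambda^\circ=1+\sum_{a<b<i}\xi_{ab}x_{ia}x_{ib}+e.$$
By (5), $\mathbf E_Qe^2\le L/d^2$. The products $x_{ia}x_{ib}$ are centered and orthogonal, with variances $v_av_b$. Irregular rows have negligible probability under both laws. Hence, up to negligible errors, $\mathbf E_Qe=0$ and $\mathbf E_Q[e\,x_{ia}x_{ib}]=v_av_b\varepsilon^i_{ab}$. Multiplying out gives $\mathbf E_Q\Lambda^\circ\Lambda'^\circ=1+F_i+O(L/d^2)$. ■

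**Lemma 10** *Let $U_{<b}$ and $U'_{<b}$ be good, and let $y_b$ be regular. Draw $U_b$ and $U'_b$ independently from $P(\cdot\mid y_b,U_{<b})$ and $P(\cdot\mid y_b,U'_{<b})$. Then $\mathbf E\,e^{\tilde F_b}\le e^{\rho_b}$, where*
$$\rho_b=L\Big(\frac{nw_b}{d}\sum_{a<b}w_ax_{ba}^2+\frac{nw_b}{d^2}+\frac{nw_b^2V}{d^2}+\frac{n^2w_b^2}{d^3}\Big).$$

**Proof of Lemma 10.** Let $m$ be the conditional mean of $U_b$, and let $\bar U=U_b-m$. The conditioning event has probability at least $e^{-L}$. By (1), the conditional tail of $|\langle v,U_b\rangle|$ at $h$, for a unit vector $v$, is at most $\min\{1,2e^{L-dh^2/L}\}$. This is a subgaussian tail, so
$$\mathbf E\,e^{\langle v,\bar U\rangle}\le e^{\varsigma^2\|v\|^2/2}\quad\text{for all }v,\qquad\text{with }\varsigma^2=L/d.\tag{6}$$

We next show that
$$|\langle m,U_a\rangle|\le\delta_a:=|x_{ba}|/\sqrt d+L/d.$$
This is immediate if $y_{ba}$ is a short interval. Otherwise, apply (3) with $a$ added to $S$. It shows that the conditional law of $g_{ba}$ is within $O(L/\sqrt d)$, in total variation, of the law of $G$ given $G\le\tau_a$. For both laws, the tails beyond $L$ contribute negligibly to the mean. So the means differ by $O(L/\sqrt d)$, as required.

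Let $c_a=(n-b)v_av_b\le Lnw_aw_b$. Substituting $\xi_{ab}=\langle\bar U,U_a\rangle+\langle m,U_a\rangle$, and likewise for $\xi'_{ab}$, gives
$$\tilde F_b=\bar U^{\mathsf T}W\bar U'+\langle\bar U,z'\rangle+\langle\bar U',z\rangle+O\Big(\sum_ac_a\delta_a^2\Big),\qquad W=\sum_{a<b}c_aU_aU_a'^{\mathsf T}.$$
Here $z$ does not depend on $U'_b$, and $z'$ does not depend on $U_b$. Moreover,
$$\|z\|,\|z'\|\le2\sum_ac_a\delta_a\le Lnw_b\Big(\frac{w_1}{\sqrt d}+\frac1d\Big),$$
$$\|W\|_F^2\le\sum_ac_a^2+\frac Ld\Big(\sum_ac_a\Big)^2\le Ln^2w_b^2\Big(\frac Vn+\frac1d\Big).$$
Since $nw_1^2\le V$, each of $\varsigma^2\|z\|^2$, $\varsigma^2\|z'\|^2$, and $\varsigma^4\|W\|_F^2$ is bounded by the last two terms of $\rho_b$. These terms are at most $L(V^2/d^2+nV/d^3)=o(1)$. The sum $\sum_ac_a\delta_a^2$ is bounded by the first two terms.

Apply Hölder's inequality, with exponent $3$, to the first three terms of $\tilde F_b$. The two linear terms are controlled by (6). For the bilinear term, let $\mathbf G$ be a standard normal vector and use (6) twice:
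$$\mathbf E\,e^{3\bar U^{\mathsf T}W\bar U'}\le\mathbf E\,e^{3\varsigma\mathbf G^{\mathsf T}W\bar U'}\le\mathbf E\,e^{9\varsigma^4\|W^{\mathsf T}\mathbf G\|^2/2}\le e^{9\varsigma^4\|W\|_F^2}.$$
The last step uses $\varsigma^4\|W\|_F^2=o(1)$. ■

**Proof of Theorem 8 (continued).** Run the following process. At step $i$, draw $y_i$ from $Q$, and then draw $U_i,U'_i$ as in Lemma 10. Kill the process if a row is irregular or either family ceases to be good. By Lemmas 10 and 9, in that order,
$$\prod_{i\le j}\Lambda_i\Lambda'_i\exp\big(\tilde F_i-F_i-\rho_i-L/d^2\big),$$
set to zero after killing, is a supermartingale in $j$. At $j=n$ the terms $F_i$ and $\tilde F_i$ cancel.

Let $\mathcal L(y)=P(y,\ U\text{ good})/Q(y)$ if all rows are regular, and $\mathcal L(y)=0$ otherwise. Given $y$, the two families are independent, and $\mathcal L(y)$ is the expectation of $\prod_i\Lambda_i$ on the event that one family survives. The $\rho_i$ depend on $y$ only. Therefore
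$$\mathbf E_Q\big[\mathcal L^2e^{-\sum_i\rho_i}\big]\le e^{Ln/d^2}=1+o(1).$$

By (4), $\mathbf E_Px_{ba}^2\le Lw_a$. Hence
$$\mathbf E_P\sum_i\rho_i\le L\Big(\frac Vd+\frac n{d^2}+\frac{V^2}{d^2}+\frac{nV}{d^3}\Big)\to0 .$$
Let $\mathcal Y=\{\sum_i\rho_i\le\eta_n\}$, with $\eta_n\to0$ slowly enough that $P(\mathcal Y)\to1$. Then $\mathcal L1_{\mathcal Y}$ has $Q$-mean $1-o(1)$ and second moment at most $1+o(1)$, so it tends to $1$ in $L^2(Q)$. It is a lower bound for the likelihood ratio of $y$, which proves the theorem. ■

### 4.3 On the Detection of Geometry below the Critical Dimension

Define
$$\psi(\mu)=1+\mu-\tfrac12\big(\sigma-\alpha\sqrt{1-\mu}\big)^2.$$

**Theorem 11** *Let $\kappa>1$ and $k\ge2$. Suppose that some $\mu$ satisfies*
$$0<\mu<\gamma/2,\qquad \mu\le1-\beta,\qquad \psi(\mu)>\gamma.\tag{7}$$
*Then a randomized polynomial-time test that sees only the graph distinguishes $P$ from $Q$ with error tending to zero. In particular, $\mathrm{TV}_n\to1$.*

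**Proof of Theorem 11.** Take $M,w$ from Proposition 6, and put
$$\nu=nw^2,\qquad \Gamma=M^2\nu^2/d.$$
Fix $0<\eta<\min\{\mu,\psi(\mu)-\gamma\}$. Since $M\nu=n^{\psi(\mu)}$ and $Mw\lesssim K\lesssim1$, we have
$$M\ge n^\eta,\qquad M\nu\le\Gamma n^{-\eta},\qquad nw\gtrsim d,\qquad V/n\lesssim1/M.\tag{8}$$

The test has three steps.

1. Draw $\omega$ uniformly from $[0,1]$. Let $\hat B$ consist of the points $a$ with $|\ln(\mathrm N_k(a)/(nw))|\le\sqrt\ell+\omega$. Split $\hat B$ into two halves by label.
2. For $a$ in the first half and $b$ in the second, let $C_{ab}$ count the points outside $\hat B$ that send arcs to both.
3. With $m=\lfloor n^{\eta/4}\rfloor$, compute by singular value decomposition
$$\mathcal T=\min_{\operatorname{rank}H\le m}\|C-H\|_F^2-\sum_{a,b}C_{ab}.$$
Decide for $P$ if $\mathcal T>\Gamma n^{-\eta/2}$.

The low-rank fit removes the unknown fitness values, and the subtracted sum removes the sampling noise.

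For the analysis, let $e_{ia}$ indicate that $i$ sends an arc to $a$ and that $a$ is a candidate for $i$. Except with negligible probability, these are all the arcs. Put
$$\pi^i_a=\mathbf E_Qe_{ia},\qquad \pi^i_{ab}=\mathbf E_Qe_{ia}e_{ib},\qquad \theta^i_{ab}=\mathbf E_Q[e_{ia}e_{ib}g_{ia}g_{ib}].$$
Then
$$w_a/L\le\pi^i_a\le w_a,\qquad w_aw_b/L\le\pi^i_{ab}\le\theta^i_{ab}\le Lw_aw_b.\tag{9}$$
All but the two leftmost inequalities follow from (2). For those two, lower $u$ by a large constant times $\ln\ell/t$. By Proposition 6(i), the probability that $s_{ic}$ is below the new cutoff lies between $w_c/L$ and $w_c/\ell^3$. With probability at least $1/2$, no score other than the one or two prescribed scores is below it. Since $k\ge2$, (9) follows.

Let $\lambda_a=\sum_{i\ne a}\pi^i_a$. Define $B$ and its halves as in step 1, with $\lambda_a$ in place of $\mathrm N_k(a)$. This set depends only on the norms and on $\omega$. By (9) and Proposition 6(iii), $|B|=Mn^{o(1)}$ and $w_a=wn^{o(1)}$ on $B$.

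All matrices below are indexed by the two halves of $B$. Let $\mathbf E_i$ average over $U_i$ under $P$, and over $(g_{ij})_j$ under $Q$. Put
$$h_i=(e_{ia}e_{ib})_{a,b},\qquad C=\sum_{i\notin B}h_i,\qquad D=\sum_{i\notin B}(h_i-\mathbf E_ih_i),\qquad \Pi_{ab}=\sum_{i\notin B}\pi^i_{ab}.$$

**Lemma 12** *The matrix $\Pi$ is within $n^{-10}$, in Frobenius norm, of a matrix of rank at most $m$.*

**Proof of Lemma 12.** Fix $i,b$, and let $p_c(v)=\Phi\big((v-\alpha Z_c)/(2r_ir_c)\big)$ be the distribution function of $s_{ic}$ under $Q$. We have $e_{ia}e_{ib}=1$ exactly when the larger of the two scores is at most $u$ and at most $k-2$ other scores lie below it. Thus
$$\pi^i_{ab}=\int_{-\infty}^u\sum_{j\le k-2}[x^j]\,\frac{\prod_{c\ne i,b}(1-p_c(v)+xp_c(v))}{1-p_a(v)+xp_a(v)}\;\mathrm d(p_ap_b)(v).$$
The numerator is the same for all $a$, and its coefficients lie in $[0,1]$. Outside the numerator, replace $p_a(v)$ by
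$$p(v,z)=\Phi\Big(\frac{v-\alpha z}{2r_i(1+\alpha z/\sqrt d)^{1/2}}\Big).$$
This defines a function of $z\in[-t,t]$ whose value at $Z_a$ is $\pi^i_{ab}$.

For $v\le u$ we have $p(v,z)\le1/2$. Each $z$-derivative of $p$ is bounded, and each $z$-derivative of $\partial_vp$ has bounded $L^1(\mathrm dv)$ norm. So the function has bounded derivatives of every fixed order $q$.

Approximate it by Taylor polynomials of degree $q-1$ on intervals of length $n^{-\eta/8}$. Every column of $\Pi$ is then entrywise within $O(n^{1-q\eta/8})$ of one common space of dimension $O(qtn^{\eta/8})$. Take $q$ large. ■

**Lemma 13** *Under both laws,*
$$\|D\|_{\rm op}^2\lesssim M\nu,\qquad \Big|\|D\|_F^2-\sum_{a,b}C_{ab}\Big|\lesssim M\nu.$$
*Under $P$, any given matrix $\Xi$ determined by $(U_a)_{a\in B}$ satisfies $|\langle D,\Xi\rangle|\lesssim\sqrt\nu\,\|\Xi\|_F$. Finally, under both laws and uniformly over $a$ with $w_a\ge we^{-2\sqrt\ell}$,*
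$$\mathbf E\Big|\sum_{i\ne a}(e_{ia}-\mathbf E_ie_{ia})\Big|\lesssim\sqrt{nw_a}.$$

**Proof of Lemma 13.** Given in Appendix A. ■

**Lemma 14** *Under both laws, $\hat B=B$ with high probability.*

**Proof of Lemma 14.** If $w_a<we^{-2\sqrt\ell}$, then $a\notin B$. By (2) and (4), $\sum_ie_{ia}$ is bounded by a sum of indicators that are independent given $U_a$ and have total mean at most $2nwe^{-2\sqrt\ell}$. Chernoff's bound excludes all such $a$ from $\hat B$.

At most $Mn^{o(1)}$ indices remain. For these, (3) gives $\mathbf E_ie_{ia}=\pi_a^i(1+O(L/\sqrt d))$ when the other directions are good. Under $Q$ there is no error. Lemma 13, (8), and (9) then give
$$\mathbf E|\mathrm N_k(a)/\lambda_a-1|\lesssim d^{-1/2}.$$
Over the choice of $\omega$, the probability that $a$ lies in exactly one of $B$ and $\hat B$ is at most $2|\mathrm N_k(a)/\lambda_a-1|$. The total is $\lesssim M/\sqrt d$, which tends to zero by (7). ■

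**Proof of Theorem 11 (continued).** We may assume $\hat B=B$. Under $Q$ we have $C=\Pi+D$. Lemmas 12 and 13 give $\mathcal T\lesssim M\nu\le\Gamma n^{-\eta}$, so the test is correct with high probability.

Under $P$, write
$$C=\Pi+\Xi+R+D,\qquad \Xi_{ab}=\xi_{ab}\sum_{i\notin B}\theta^i_{ab}.$$
To bound the remainder $R$, let $x_c=g_{ic}$ if $g_{ic}>\tau_c$, and $x_c=\mathbf E[G\mid G\le\tau_c]$ otherwise. When the other directions are good, integrating (3) gives
$$\mathbf E_i[e_{ia}e_{ib}]=\pi^i_{ab}+\sum_{c<c'}\xi_{cc'}\,\mathbf E_Q[e_{ia}e_{ib}x_cx_{c'}]+O(Lw_aw_b/d).$$
The pair $\{c,c'\}=\{a,b\}$ produces $\Xi$. Every coefficient is at most $L\prod w_j$ in absolute value, where the product runs over the distinct indices among $a,b,c,c'$.

By symmetry and (1), the $\xi_{cc'}$ are orthogonal with variance $1/d$. Hence, on the good event, each entry of $R$ has root mean square
$$\lesssim\nu\Big(\sqrt{V/(nd)}+1/d\Big)\lesssim\nu/\sqrt{Md}.$$
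It follows that $\|R\|_F^2\lesssim\Gamma/M$.

Next consider $\Xi$. By (9), $\sum_i\theta^i_{ab}=\nu n^{o(1)}$. By (3) with $|A|=1$, we have $P(|g_{ab}|\le1/\ell)=o(1)$. So with high probability at least half of the pairs have $|g_{ab}|>1/\ell$. Together with (1), this gives $\|\Xi\|_F^2=\Gamma n^{o(1)}$.

For four distinct indices, (1) gives $\mathbf E\,\xi_{ab}\xi_{ba'}\xi_{a'b'}\xi_{b'a}=d^{-3}$. If $a=a'$ or $b=b'$, this expectation is at most $L/d^2$. Therefore
$$\mathbf E\|\Xi\|_{\rm op}^4\le\mathbf E\operatorname{tr}(\Xi\Xi^{\mathsf T})^2\lesssim\nu^4\big(M^4/d^3+M^3/d^2\big)\lesssim\Gamma^2/M.$$

Let $E=\Xi+R+D$. By (4) and Lemma 13, $\|D\|_F^2\lesssim M^2\nu$. Expanding the square and using Lemma 13 and (8),
$$\Big|\|E\|_F^2-\sum_{a,b}C_{ab}-\|\Xi\|_F^2\Big|\lesssim M\nu+\sqrt{\nu\Gamma}+\frac{\Gamma}{\sqrt M}+\sqrt{M\nu\Gamma}\lesssim\Gamma n^{-\eta/2}.$$
The bounds above also give $\|E\|_{\rm op}^2\lesssim\Gamma n^{-\eta/2}$.

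The squared distance from $E$ to any matrix of rank at most $2m$ is at least $\|E\|_F^2-2m\|E\|^2_{\rm op}$. By Lemma 12,
$$\mathcal T\ge\|\Xi\|_F^2-\Gamma n^{-\eta/4+o(1)}=\Gamma n^{o(1)}.$$
So the test is also correct under $P$. ■

**Proof of Theorem 5.** For $\kappa\ge3$ we have $\beta\ge1/2$, so Theorem 8 covers $\gamma>\beta$.

Let $\gamma<\beta$, and put $\mu_*=4/(\kappa+1)^2$. Then $\sqrt{1-\mu_*}=\alpha\sigma/(\kappa+1)$, which gives $\psi(\mu_*)=\beta$. Also $\mu_*\le1-\beta$, and $\mu_*\le\beta/2$ because $\kappa\ge3$.

The function $\psi$ is concave. Moreover $\psi(0)>0$, because $\sigma-\alpha=4/(\sigma+\alpha)<\sqrt2$. Hence $\psi(\gamma\mu_*/\beta)>\gamma$. Any $\mu$ slightly below $\gamma\mu_*/\beta$ satisfies (7), and Theorem 11 applies. ■

## 5. Relationship with Hubness and Network Models

The critical dimension can be read off from the limiting law of the $k$-occurrences.

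**Corollary 15** *Let $V^\infty_n=\operatorname{Var}\big(n\,\mathrm N^\infty_{k/n}(G)\big)$. Under the assumptions of Theorem 5, for every $\epsilon>0$, we have $\mathrm{TV}_n\to1$ if $d\le n^{-\epsilon}V^\infty_n$, and $\mathrm{TV}_n\to0$ if $d\ge n^\epsilon V^\infty_n$.*

**Proof of Corollary 15.** The second moment of $\mathrm N^\infty_\varrho(G)$ is the probability that two standard normal variables with correlation $\alpha^2/\sigma^2$ both lie below $\Phi^{-1}(\varrho)$. Bound it above using their sum, and below using their density on the unit square at the corner of the quadrant. As $\varrho\to0$, both bounds are $\varrho^{(\kappa+3)/(\kappa+1)+o(1)}$. The mean is $\varrho$, so $V_n^\infty=n^{\beta+o(1)}$. ■

| Coordinates | Kurtosis | Critical dimension |
|---|---|---|
| Normal | $3$ | $n^{1/2+o(1)}$ |
| Logistic | $21/5$ | $n^{8/13+o(1)}$ |
| Laplace | $6$ | $n^{5/7+o(1)}$ |

Hubness is usually viewed as a loss of geometric information, since hubs are chosen largely for their norms. Here stronger hubness keeps geometry detectable in higher dimension. The same pairs of hubs are chosen many times, and each choice is another weak measurement of the same cosine.

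There is also a consequence for network modeling. By (3), for every $\gamma>0$, each point has the same expected in-degree under $P$ and $Q$, given typical norms, up to a factor $1+o(1)$. So expected degrees agree long before the networks do. Below the critical dimension, the difference appears in the co-citation matrix of the hubs. In the fitness network that matrix has low rank up to sampling noise, and in the nearest neighbor graph it does not.

## 6. Concluding Discussion

The analogy between centrality and fitness extends from in-degrees to the whole nearest neighbor graph. For $\kappa\ge3$ and fixed $k\ge2$, it becomes exact when the dimension passes the predicted variance of the $k$-occurrences, up to a factor $n^{o(1)}$.

The threshold is not determined here for $\kappa<3$, where Theorems 8 and 11 leave a gap. For uniform data, $\kappa=9/5$, the values $\gamma=0.19$ and $\mu=0.09$ satisfy (7). Thus geometry is visible at $d=n^{0.19}$ and lost at $d=n^{1/2+\epsilon}$. The threshold for $k=1$, the cases of growing $k$ and of skewed coordinates, and the behavior inside the critical window also remain open.

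## Appendix A. Proofs

**Proof of Proposition 6.** We use the moderate deviation theorem (Michel, 1976). If i.i.d. variables have all moments finite, then each tail of the standardized sum of $d$ of them is $(1+o(1))\Phi(-x)$, uniformly for $0\le x\le C\sqrt{\ln d}$. This applies to $Z_j$. Part (i) follows from $n\Phi(-t)\to0$ and $\sigma>\alpha$.

For (ii), let $u'=u+2/\ell$, and let $G,G'$ be independent. Then
$$\mathbf Ew_1=\Pr[\alpha Z_1<u'+2G],\qquad \mathbf Ew_1^2\le\Pr[\alpha Z_1<u'+G+G'].$$
Discard the event $\min\{G,G'\}<-2t$, of probability $O(n^{-4})$. We may then replace $Z_1$ by a normal variable at the cost of a factor $1+o(1)$. This gives
$$\mathbf Ew_1=(1+o(1))\ell^2/n,\qquad \mathbf Ew_1^2\le Ln^{-\sigma^2/(\alpha^2+2)}=Ln^{\beta-2}.$$
Part (ii) follows from the inequalities of Chebyshev and Markov.

For (iii), let $z=\sqrt{1-\mu}$. The event $|Z_j+zt|\le1/t$ has probability at least $M/(nL)$ and implies $w/L\le w_j\le Lw$. The event $w_j\ge we^{-2\sqrt\ell}$ implies $Z_j\le-zt+O(1)$, which has probability $n^{\mu-1+o(1)}$. Binomial concentration finishes the proof. ■

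**Proof of Proposition 7.** We first obtain a very accurate expansion of the density of $(g_{ia})_{a\in I}$, for any $I\subseteq A$ with $m=|I|\le2\ell^4$. We then apply inclusion–exclusion.

*Step 1: small frequencies.* For $\zeta\in\mathbb C^I$, let
$$v=\sum_a\zeta_aU_a,\qquad H(\zeta)=e^{-\sum_a\zeta_a^2/2}\,\mathbf E\,e^{\sum_a\zeta_ag_{ia}}.$$
Then $|v_l|\le L\|\zeta\|_\infty/\sqrt d$. Put $b_l=dU_{i,l}^2$, so that $b_l\le L$ and $\sum_lb_l=d$. Suppose that $\delta=L\|\zeta\|_\infty^2/\sqrt d\le1$. Averaging over the signs of the coordinates of $U_i$ gives
$$\mathbf E\,e^{\sum\zeta_ag_{ia}}=\mathbf E\prod_l\cosh(\sqrt{b_l}\,v_l)=e^{\sum_lv_l^2/2}\,\mathbf E\,e^{W+O(\delta^2)},\qquad W=\tfrac12\sum_l(b_l-1)v_l^2.$$

Given their values, the $b_l$ are in uniformly random order. So $W$ has mean zero, and a transposition changes it by $O(\delta/\sqrt d)$. By Azuma's inequality, its real and imaginary parts are subgaussian with variance proxy $O(\delta^2)$. Thus $\mathbf E\,e^{W+O(\delta^2)}=1+O(\delta^2)$, and
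$$H(\zeta)=\exp\Big(\sum_{a<b}\xi_{ab}\zeta_a\zeta_b\Big)\big(1+O(L\|\zeta\|_\infty^4/d)\big).$$

Consequently $|H|\le2$ on the polydisc of radius $R=d^{1/4}/\ell^C$, for $C$ large. Write $H=\sum_jh_j\zeta^j$. Cauchy's estimates give $|h_j|\le2R^{-|j|}$. The terms of degree at most three are exactly $1+\sum_{a<b}\xi_{ab}\zeta_a\zeta_b$. The coefficient $h_j$ is the same for every $I$ containing the support of $j$.

*Step 2: large frequencies.* Let $\chi(s,v)=\mathbf E\,e^{\mathrm i(sX^2+vX)}$ for one truncated coordinate $X$. We need three bounds:
$$|\chi(s,v)|\le e^{-c\min(v^2,1)},\qquad \sup_s\int|\chi|^2\,\mathrm dv\le C,\qquad \iint|\chi|^6\,\mathrm ds\,\mathrm dv\le C.\tag{10}$$

For the first, the truncated law contains a fixed compactly supported density as a mixture component of weight at least $1/2$. For that component, $(X^2,X)$ has a nonsingular covariance, and its characteristic function has modulus below $1$ off the origin. This function also vanishes at infinity, by van der Corput's lemma and approximation by step functions. These three facts give the bound.

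The second bound is Plancherel's identity. The third follows from the inequality of Strichartz (1977),
$$\Big\|\int e^{\mathrm i(sx^2+vx)}\varphi(x)\,\mathrm dx\Big\|_{L^6(\mathrm ds\,\mathrm dv)}\le C\|\varphi\|_{L^2}.$$

For $\theta\in\mathbb R^I$, let $v=r_i^{-1}\sum_a\theta_aU_a$. Fourier inversion in the squared norm, together with the lower bound on its density, gives
$$\big|\mathbf E\,e^{\mathrm i\sum\theta_ag_{ia}}\big|\le n^2d\int\prod_{l\le d}|\chi(s,v_l)|\,\mathrm ds.$$
The Gram matrix of $(U_a)_{a\in I}$ has all eigenvalues at least $1/2$, even after any $6m$ coordinates are deleted. By the Cauchy–Binet formula, we can therefore choose six disjoint sets of $m$ coordinates whose minors have absolute value at least $(2d)^{-m/2}$.

Apply Hölder's inequality to the six corresponding products. In each, change variables from $\theta$ to the $m$ selected values $v_l$. Use the second bound of (10), with $|\chi|\le1$, for $m-1$ factors, and the third bound for the last factor. The integral of these $6m$ factors over $(s,\theta)$ is then at most $(Cd)^m=e^{O(\ell^5)}$.

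On the remaining coordinates, $\sum v_l^2\ge\|\theta\|^2/4$ and $\max v_l^2\le L\|\theta\|^2/d$. So their product is at most $\exp(-c\min\{\|\theta\|^2,d/L\})$. Hence
$$\int_{\|\theta\|>\ell^6}\big|\mathbf E\,e^{\mathrm i\sum\theta_ag_{ia}}\big|\,\mathrm d\theta\le e^{-c\ell^{12}}.$$

*Step 3: inversion.* Truncate the Taylor series of $H(\mathrm i\theta)$ at degree $q=\lceil\ell^{12}\rceil$. The error is at most $e^{-q}$ for $\|\theta\|\le\ell^6$. The truncated series is everywhere at most $2(1+\|\theta\|_1/R)^q\le2e^{\|\theta\|}$ in absolute value. By Fourier inversion, the density of $(g_{ia})_{a\in I}$ is uniformly within $e^{-c\ell^{12}}$ of
$$\phi_I(x)\sum_{|j|\le q}h_j\,\mathrm{He}_j(x),\tag{11}$$
where $\phi_I$ is the standard normal density on $\mathbb R^I$ and $\mathrm{He}_j$ is the product Hermite polynomial.

An error bound of the same form survives integration over any of the coordinates. Indeed, the true density is supported in a cube of volume $e^{O(\ell^5)}$, with side $2\sqrt d$, and outside this cube (11) contributes $O(e^{-cd})$.

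*Step 4: inclusion–exclusion.* Let $P^*$ be the signed measure on $\mathbb R^A$ given by (11), summed over all $j$ with $|j|\le q$ and support of size at most $2\ell^4$. Its marginal on each $I$ as above is the corresponding approximation (11).

For $1\le j\le q$ and $|x|\le\ell^3$,
$$|\mathrm{He}_j(x)|\le(|x|+\sqrt j)^j\le L^j,\qquad \Big|\int_{\tau_c}^\infty\mathrm{He}_j\,\phi\Big|=|\mathrm{He}_{j-1}(\tau_c)|\,\phi(\tau_c)\le L^jw_c.$$
For $T\subseteq A\setminus S$, consider the density of the $S$-coordinates at $x$, restricted to the event that all $T$-coordinates exceed their thresholds. Under $P^*$, its absolute value is at most
$$2(1-L/R)^{-|S|-|T|}\phi_S(x)\prod_{c\in T}w_c\le4\phi_S(x)\prod_{c\in T}(2w_c).$$
If $|T|\le r:=\lceil\ell^4\rceil$, this density equals $(1+o(1))\phi_S(x)\prod_Tw_c$ under both $P$ and $P^*$. Here we use $\phi_S(x)\prod_Tw_c\ge e^{-O(\ell^9)}$. The case $S=\emptyset$ proves (4).

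Truncate inclusion–exclusion to the sets with $|T|<r$. Under $P$, use Bonferroni's inequalities, and under $P^*$, use the absolute bound above. In both cases the error is at most
$$4\phi_S(x)\sum_{h\ge r}(2K)^h/h!\le\phi_S(x)e^{-\ell^4}.$$
The at most $n^r$ retained terms differ by $e^{-c\ell^{12}}$ each. Since $q_S(x)\ge\phi_S(x)e^{-2\ell^2}$, we obtain
$$\frac{p_S(x)}{q_S(x)}=\sum_jh_j\prod_{a\in S}\mathrm{He}_{j_a}(x_a)\prod_{c\in A\setminus S}\mathbf E[\mathrm{He}_{j_c}(G)\mid G\le\tau_c]+O(1/d).$$

Each $c\notin S$ in the support of $j$ contributes a factor $w_c$. Build a multi-index of degree $h$ one index at a time. Each index lies in $S$, repeats an earlier index, or is new and carries its weight. So the terms of degree $h$ total at most $2(L/R)^h(|S|+q+K)^h$.

The sum over $h\ge4$ is therefore $O(L/d)$. By Step 1, the terms of lower degree are those displayed in (3). ■

**Proof of Lemma 13.** The rows are dependent, because the points that choose neighbors also compete to be chosen. We remove this dependence by deleting a sparse random set of competitors and applying Richardson extrapolation to the deletion rate.

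Under $P$, condition on a good family $(U_a)_{a\in B}$. Let $J$ be the complement of $B$, and write $Y_{ij}=1\{g_{ij}>\tau_j\}$. For $i\in I\subseteq J$, define $h_i^I$ as $h_i$ after the members of $I$ have been removed from the candidates. Put $D_i^I=h_i^I-\mathbf E_ih_i^I$ and $D_i=D_i^{\{i\}}$, so that $D=\sum_{i\in J}D_i$.

*Step 1: a fixed set $I$.* Given the directions outside $I$, the matrices $D_i^I$, $i\in I$, are independent and centered under $P$. Under $Q$ they depend on disjoint sets of variables.

The matrix $h_i^I$ has at most $k$ nonzero rows and at most $k$ nonzero columns. Its entries are bounded by $Y_{ia}Y_{ib}$, and $\mathbf E_iY_{ia}Y_{ib}\lesssim w^2$ by (4). It follows that
$$\mathbf E_i\langle D_i^I,\Xi\rangle^2\lesssim w^2\|\Xi\|_F^2,\qquad \mathbf E_i\|D_i^I\|_F^2\lesssim M^2w^2,$$
for any fixed matrix $\Xi$. Also, the nonnegative symmetric matrices $\mathbf E_ih_i^Ih_i^{I\mathsf T}$ and $\mathbf E_ih_i^{I\mathsf T}h_i^I$ have row sums $\lesssim Mw^2$.

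We use the matrix Bernstein inequality (Tropp, 2012) in the following form. Let $A_i$ be independent centered matrices of size at most $n$ and norm $O(1)$, with $\|\sum\mathbf EA_iA_i^{\mathsf T}\|_{\rm op}$ and $\|\sum\mathbf EA_i^{\mathsf T}A_i\|_{\rm op}$ at most $v$. Then $\mathbf E\|\sum A_i\|_{\rm op}=O(\sqrt{v\ell}+\ell)$. This gives the first of the following bounds, and second moments give the other two:
$$\mathbf E\Big\|\sum_{i\in I}D_i^I\Big\|_{\rm op}\lesssim\sqrt{M\nu},\qquad \mathbf E\Big|\sum_{i\in I}\langle D_i^I,\Xi\rangle\Big|\lesssim\sqrt\nu\|\Xi\|_F,\qquad \mathbf E\Big|\sum_{i\ne j\in I}\langle D_i^I,D_j^I\rangle\Big|\lesssim M\nu.\tag{12}$$

*Step 2: extrapolation.* Let $I$ contain each element of $J$ independently with probability $p$, and write $\mathbf E^p$ for the average over $I$. For fixed candidate lists, let $F(p)$ be either
$$\mathbf E^p\,h_i^{I\cup\{i\}}(a,b)\qquad\text{or}\qquad \mathbf E^p\big\langle h_i^{I\cup\{i,j\}},h_j^{I\cup\{i,j\}}\big\rangle.$$
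The quantity being averaged is at most $k^2$. It can be evaluated by scanning each list in order of score, asking whether each new element of $J$ lies in $I$, and stopping after $k$ survivors.

At most $2k$ answers are negative. So there are at most $(y+2k+1)^{2k+1}$ answer strings with $y$ positive answers, and each has probability $p^y(1-p)^x$ with $x\le2k$. Thus $F$ is a polynomial bounded on the complex disc $|p|\le1/2$ by a constant depending only on $k$.

By Cauchy's estimates, its $q$-th finite difference is $O(p^q)$ for each fixed $q$. That is,
$$F(0)=\sum_{s=1}^qc_sF(sp)+O(p^q),\qquad c_s=(-1)^{s-1}\binom qs.$$
This holds uniformly in the lists, so it passes to the centered matrices. Consequently
$$D=\sum_s\frac{c_s}{sp}\,\mathbf E^{sp}\sum_{i\in I}D_i^I+O(np^q)\quad\text{entrywise},$$
$$\sum_{i\ne j}\big\langle D_i^{\{i,j\}},D_j^{\{i,j\}}\big\rangle=\sum_s\frac{c_s}{(sp)^2}\,\mathbf E^{sp}\sum_{i\ne j\in I}\langle D_i^I,D_j^I\rangle+O(n^2p^q).$$
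Take $p=n^{-\epsilon}$ and then $q$ large. The bounds (12) transfer to the left-hand sides with a loss $O(n^{2\epsilon})$, and $\epsilon>0$ is arbitrary. This proves the claims about $\|D\|_{\rm op}$ and $\langle D,\Xi\rangle$.

The same argument applies to the scalar indicators $e_{ia}\le Y_{ia}$, with $J=\{i:i\ne a\}$. For fixed $I$ their total variance is at most $2nw_a$, which proves the last claim of the lemma.

*Step 3: the Frobenius norm.* The $(a,b)$ entry of $h_i-h_i^{\{i,j\}}$ is bounded in absolute value by $Y_{ij}Y_{ia}Y_{ib}$. Outside a negligible event, the $\mathbf E_i$-mean of this product is at most $2w_jw_aw_b$.

The entries of $D_j$ and $D_j^{\{i,j\}}$ are bounded in absolute value by $Y_{ja}Y_{jb}+2w_aw_b$, which $\mathbf E_i$ leaves unchanged. Therefore
$$\mathbf E\sum_{i\ne j}\Big|\langle D_i,D_j\rangle-\big\langle D_i^{\{i,j\}},D_j^{\{i,j\}}\big\rangle\Big|\lesssim nKM^2w^4\lesssim M\nu.$$
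Finally, $\sum_i\|h_i\|_F^2=\sum_{a,b}C_{ab}$, and
$$\mathbf E\sum_i\Big|\|D_i\|_F^2-\|h_i\|_F^2\Big|\lesssim nM^2w^4\lesssim M\nu.$$
Combining these two bounds with Step 2 proves the remaining claim. ■
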